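\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{On the Shape of Multi-Affine Zonotopes:\\ A Complete Classification in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Shape of Multi-Affine Zonotopes}
\institute{}
\maketitle

\begin{abstract}
Multi-affine zonotopes, the polynomial zonotopes with no exponent above one, arise as reachable sets of discrete-time linear systems with time-varying uncertain parameters and as value sets in robust control. Enumerating corners gives their convex hull, but says little about the rest of their boundary. We determine exactly which subsets of the plane are multi-affine zonotopes. Apart from points and segments, they are the nonempty compact semialgebraic sets that equal the closure of their interior, have no strictly convex boundary arc, and either have connected interior or form a bow tie of two oppositely scaled copies of a star-shaped set. No smoothness is assumed.

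\vspace{1em}
In any dimension, we show that a connected smooth semialgebraic hypersurface has an open piece that bounds a multi-affine zonotope from a given side exactly when it is flat or somewhere has a strictly concave direction. For compact connected semialgebraic bodies whose smooth faces meet transversally, we give a curvature condition that is necessary with weak inequalities and sufficient with strict ones. All representations are exact, and the number of factors is unrestricted.
\end{abstract}

\section{Introduction}
A reachability algorithm can only be exact if its set representation includes the set being computed. For zonotopes and polytopes, we know which shapes are available. Much less is known for polynomial zonotopes~\cite{althoff,sparse}, the images of boxes under polynomial maps. For uncertain linear systems the relevant subclass is that of \emph{multi-affine zonotopes}, where the map is affine in each factor separately~\cite{huang24}. Their planar instances have long been studied in robust control as value sets of multilinear interval families~\cite{zadeh,barmish}.

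Huang, Luo, Bak and Sun~\cite{huang23} showed that intersection checking is NP-hard already in this subclass. Their motivating example is a planar multi-affine zonotope with about 50 factors, whose outline the overapproximate and split algorithm failed to resolve in an hour. They found boundary points by enumerating corners of the factor box instead. This settles halfspace queries, since the images of the corners span the convex hull. An unsafe set may, however, lie in a dent or a hole.

What can the rest of the boundary look like? With two factors it consists of segments and parabolic arcs. With many factors, one might hope that some structure survives for an algorithm to use, such as a rational parametrization of the boundary. We answer the question completely in the plane. For a semialgebraic region with connected interior, the only restriction is the sign of the curvature. A disconnected interior, in contrast, forces a global symmetry.

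\vspace{1em}
\noindent
\textbf{Practical Example.} Consider a square room with a round pillar in the middle. By our results the free floor space, including the whole circle around the pillar, is \emph{exactly} the output reachable set of a discrete-time linear system with one uncertain time-varying parameter. The same holds for any convex semialgebraic pillar, whether or not its outline has a rational parametrization. The disc covered by the round pillar is not such a reachable set, whatever the state dimension and the finite horizon.

\vspace{1em}
\noindent
\textbf{Contributions.} We prove the following, with no limit on the number of factors.
\begin{itemize}
\item[$\bullet$] We classify all multi-affine zonotopes in the plane (Theorem~\ref{thm:plane}). It follows that the intersection of two planar multi-affine zonotopes is a finite union of multi-affine zonotopes, which fails in $\R^3$ (Corollary~\ref{cor:intersection}).
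\item[$\bullet$] For compact connected semialgebraic bodies in $\R^n$ whose smooth faces meet transversally, we give a necessary and a sufficient curvature condition. They differ only in whether the inequalities are strict (Theorem~\ref{thm:corners}).
\item[$\bullet$] We determine which connected smooth semialgebraic hypersurfaces in $\R^n$ have an open piece that bounds a multi-affine zonotope from a given side (Theorem~\ref{thm:hyper}).
\end{itemize}

After the preliminaries in Section~\ref{sec:prelim}, Section~\ref{sec:necessary} derives the obstructions, Section~\ref{sec:construction} gives the construction, and Section~\ref{sec:main} combines the two.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, and $\inte S$ and $\partial S$ for the interior and boundary of $S$. For nonnegative quantities, $A\asymp B$ means that each is at most a constant times the other. For $I\subseteq\R$ and $T\subseteq\R^n$, let $I\cdot T=\{\lambda x\mid\lambda\in I,\ x\in T\}$. The set $T$ is \emph{star-shaped} if $[0,1]\cdot T=T$.

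\begin{definition}[Multi-Affine Zonotope]
A polynomial map is multi-affine if it has degree at most one in each variable. A multi-affine zonotope is a set $\cM=f([-1,1]^r)$, where $f:\R^r\to\R^n$ is multi-affine.
\end{definition}
The variables are called \emph{factors}. By rescaling, they may range over any compact intervals. The following standard observation links these sets to reachability.

\begin{proposition}\label{prop:reach}
The multi-affine zonotopes are exactly the sets of outputs $Cx_r$ of systems $x_k=(A_0+\alpha_kA_1)x_{k-1}$, with $\alpha_1,\dots,\alpha_r\in[-1,1]$ and fixed $x_0$.
\end{proposition}
\begin{proof}
The output is multi-affine in the $\alpha_k$. Conversely, index the state coordinates by binary words of length at most $r$. Let $x_0$ be the empty word, and let $A_b$ append the letter $b$, sending words of length $r$ to zero. The entries of $x_r$ include all multi-affine monomials, and $C$ can supply any coefficients. \qed
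\end{proof}

\noindent
\textbf{Nash Functions.} A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities. A \emph{Nash function} is a real analytic function with semialgebraic graph. Throughout, smooth semialgebraic objects are understood to be Nash. We use standard facts from~\cite{bcr}: the Tarski--Seidenberg theorem, finiteness of connected components, stratification into Nash manifolds, Puiseux expansions, and the Nash inverse function theorem. We also use the local form of the Artin--Mazur theorem~\cite[Sec.~8.4]{bcr}.

\begin{proposition}[Artin--Mazur]\label{prop:am}
Let $\psi_1,\dots,\psi_k$ be Nash near $0\in\R^n$. There are $l\ge k$, a polynomial map $H:\R^n\times\R^l\to\R^l$ and a Nash map $\zeta(x)$ near $0$, with first components $\psi_1,\dots,\psi_k$, such that $H(x,\zeta(x))=0$ and $\partial_\zeta H(0,\zeta(0))$ is invertible.
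\end{proposition}

\noindent
\textbf{Polarization.} For $t\in\R^N$ with $N\ge2$, let $m_j(t)$ be the average of all products of $j$ distinct coordinates of $t$, with $m_0=1$. Newton's inequalities state that $m_{j-1}m_{j+1}\le m_j^2$. Maclaurin's inequalities state that $m_j^{1/j}$ is non-increasing in $j$ when $t\ge0$~\cite[Sec.~2.22]{hlp}.

\begin{definition}[Polarization~\cite{ramshaw}]
Let $F$ be a polynomial map of degree at most $N$ in each variable. Give each variable $u$ a vector $t^u\in\R^N$ of copies. The polarization $F^\flat$ is obtained by replacing $u^j$ with $m_j(t^u)$ in every monomial.
\end{definition}

The map $F^\flat$ is multi-affine, and it equals $F$ when the copies of each variable agree. Let $\bar u$ be the mean of $t^u$, let $w^u$ be the vector of deviations from this mean, and put $V_u=|w^u|^2$. Since $m_j(t^u)=\sum_i\binom ji\bar u^{\,j-i}m_i(w^u)$, we have
\begin{equation}\label{eq:taylor}
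F^\flat=\sum_\nu\frac{\partial^\nu F}{\nu!}\prod_u m_{\nu_u}(w^u),
\end{equation}
where $\nu$ runs over multi-indices and the derivatives are taken at the means. Here
\begin{equation}\label{eq:moments}
m_1(w^u)=0,\qquad m_2(w^u)=-\frac{V_u}{N(N-1)},\qquad |m_i(w^u)|\le V_u^{i/2}.
\end{equation}

\begin{example}\label{ex:maclaurin}
Polarize the curve $(u^2,u^3)$ with $N=3$ and add a factor $\beta$:
\[
\Big(\tfrac13(t_1t_2+t_1t_3+t_2t_3),\ \beta\,t_1t_2t_3\Big),\qquad t_i,\beta\in[0,1].
\]
By Maclaurin's inequalities, the image is exactly $\{0\le x\le1,\ 0\le y\le x^{3/2}\}$. No constraint has to force the copies to agree, because any disagreement moves the point below the curve.
\end{example}

\section{Convex Arcs and Most Pinches Are Impossible}\label{sec:necessary}
Call a point of $S$ a \emph{midpoint} if it is the center of a segment of positive length contained in $S$.

\begin{lemma}\label{lem:mid}
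All but finitely many points of a multi-affine zonotope are midpoints.
\end{lemma}
\begin{proof}
Take a point that is not the image of a vertex of the box. Choose a preimage with as few coordinates in $(-1,1)$ as possible, and vary one of these coordinates. The image moves affinely, and by minimality it is not constant. \qed
\end{proof}

\begin{definition}[Convex Arc, Bow Tie]
A set $S\subseteq\R^2$ has a convex arc if, in some affine coordinates, it coincides with $\{y\ge\varphi(x)\}$ near a point of the graph of a Nash function $\varphi$ with $\varphi''>0$. It is a bow tie if $\inte S$ has exactly two components, whose closures are $p+T$ and $p-\gamma T$ for a point $p$, a number $\gamma>0$ and a star-shaped set $T$.
\end{definition}

\begin{proposition}\label{prop:plane}
Let $S\subseteq\R^2$ be a multi-affine zonotope other than a point or a segment. Then:
\begin{enumerate}
\item[(a)] $S$ is nonempty, compact, semialgebraic, and the closure of its interior;
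\item[(b)] $S$ has no convex arc;
\item[(c)] $\inte S$ is connected, or $S$ is a bow tie.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $S=f(Q)$ with $Q=[-1,1]^r$. If the Jacobian of $f$ had generic rank one, then $S$ would lie in an irreducible algebraic curve containing a segment, that is, in a line. So the generic rank is two, and a dense subset of $Q$ is mapped into $\inte S$. This gives (a). No point of a convex arc is a midpoint, so Lemma~\ref{lem:mid} gives (b).

For (c), suppose that $\inte S$ is disconnected. We claim:
\begin{quote}
$(*)$ For some $p\in\R^2$, the two components of $f-p$ have a common polynomial divisor that vanishes somewhere in $\inte Q$.
\end{quote}
Outside a finite set $X$, the boundary $\partial S$ is a smooth arc with $S$ on exactly one side. Hence the closures of the components of $\inte S$ partition $S\setminus X$ into finitely many relatively closed sets. The image of $\inte Q\setminus f^{-1}(X)$ meets each of them, so $f^{-1}(X)$ disconnects $\inte Q$. Therefore $f^{-1}(p)\cap\inte Q$ has dimension $r-1$ for some $p\in X$. The common zeros of two coprime polynomials have dimension at most $r-2$, and $(*)$ follows.

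Write $f-p=\psi h$, where the components of $h$ are coprime. Degrees in each variable add, so $\psi$ and $h$ are multi-affine and depend on \emph{disjoint} sets of factors. At an interior point, $\psi$ is an average of its vertex values with positive weights. As $\psi$ has an interior zero, it takes both signs, and after scaling $\psi(Q)=[-\gamma,1]$ with $\gamma>0$. Thus
\[
S-p=T\cup(-\gamma T),\qquad T=[0,1]\cdot h(Q).
\]

The set $T$ is star-shaped and two-dimensional. It is the image of the multi-affine map $\lambda h$, with a new factor $\lambda\in[0,1]$. We show that $(*)$ fails for this map. For the point $0$, the greatest common divisor is $\lambda$, which has no interior zero. Any other point becomes $(1,0)$ after a linear change of coordinates. Both $h_1$ and $h_2$ are nonzero, and $\lambda h_1-1$ is irreducible and divides neither $\lambda$ nor $h_2$.

Hence $\inte T$ is connected, and by (a) it is dense in $T$. The connected open sets $p+\inte T$ and $p-\gamma\inte T$ have a dense union in $S$. So $\inte S$ has exactly two components, with closures $p+T$ and $p-\gamma T$. \qed
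\end{proof}

\begin{example}
The polynomial zonotope $\{|x|\le1,\ 0\le y\le x^2\}$ violates (c). It has no multi-affine representation, although each of its halves has one, as in Example~\ref{ex:maclaurin}.
\end{example}

In higher dimensions we express the curvature condition through defining functions.

\begin{definition}[Concave Corner]\label{def:corner}
A corner at $p\in\R^n$ is the germ at $p$ of a set $\{g_1\ge0,\dots,g_k\ge0\}$, where $0\le k\le n$ and the $g_j$ are Nash, vanish at $p$, and have linearly independent gradients there. An index $j$ is curved if $g_j$ is not affine. The corner is concave if for every $J\subseteq\{1,\dots,k\}$ with $|J|<n$ there is a vector $v\ne0$ with
\begin{equation}\label{eq:concave}
\nabla g_j(p)^Tv=0,\qquad v^T\nabla^2g_j(p)\,v\ge0\qquad\text{for all }j\in J.
\end{equation}
It is strictly concave if the $g_j$ and the vectors $v$ can be chosen so that the inequality is strict for all curved $j\in J$.
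\end{definition}
Interior points ($k=0$) and smooth boundary points ($k=1$) count as corners.

\begin{proposition}\label{prop:corner}
If the germ of a multi-affine zonotope at $p$ is a corner, then this corner is concave.
\end{proposition}
\begin{proof}
For $|J|<n$, the face on which $g_j=0$ for all $j\in J$ has positive dimension at $p$. By Lemma~\ref{lem:mid} it contains midpoints converging to $p$. On the corresponding segments, each $g_j$ with $j\in J$ has a local minimum at the center. Any limit of the unit directions of these segments satisfies~\eqref{eq:concave}. \qed
\end{proof}

\section{The Copy and Glue Construction}\label{sec:construction}
The construction has two steps. The copy step covers a neighborhood of each point of the target set by small multi-affine zonotopes. The glue step joins finitely many of them into one. For this, each piece needs room to slide into the interior.

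\begin{definition}[Movable Piece]\label{def:movable}
A multi-affine zonotope $\cM$ is movable in a closed set $S\subseteq\R^n$ if there are $a,b\in\R^n$, an integer $L\ge1$ and $c\in(0,1]$ such that
\[
\cM+\lambda a+\mu b+e\subseteq S\quad\text{whenever}\quad 0\le\lambda\le c,\quad 0\le\mu\le c\lambda^L,\quad |e|\le c\mu.
\]
\end{definition}
In particular $\cM\subseteq S$, and $\cM+\lambda a+\mu b\subseteq\inte S$ for all such $\lambda,\mu$ with $\mu>0$. Two directions are needed because the tip of a cusp cannot reach the interior along a line.

\subsection{Copy Step}
Polarization needs a polynomial, but an algebraic boundary usually has no polynomial parametrization. We therefore first write a Nash function as the upper envelope of a polynomial family.

\begin{lemma}\label{lem:envelope}
Let $\psi_1,\dots,\psi_k$ be Nash near $0\in\R^n$. There are polynomials $G_j(x,z)$ and a Nash map $z(x)$ with $z(0)=0$ such that, near $(x,z)=(0,0)$,
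\[
0\le\psi_j(x)-G_j(x,z)\asymp|z-z(x)|^2\qquad(1\le j\le k).
\]
\end{lemma}
\begin{proof}
Take $H$ from Proposition~\ref{prop:am}, and let $z=(\zeta,W)$ with an $l\times l$ matrix of variables $W$. Consider the system
\[
H(x,\zeta)=0,\qquad W\,\partial_\zeta H(x,\zeta)-I=0.
\]
It has the Nash solution $z(x)=(\zeta(x),\partial_\zeta H(x,\zeta(x))^{-1})$. Its Jacobian in $z$ is block triangular and invertible there. So the sum of squares $D(x,z)$ of its left-hand sides satisfies $D\asymp|z-z(x)|^2$ near $(0,z(0))$.

The Newton step $\zeta-WH$ equals $\zeta(x)$ at $z=z(x)$. Its differential in $z$ is $(I-W\partial_\zeta H)\,d\zeta-(dW)H$, which vanishes at that point. Hence $(\zeta-WH)_j=\psi_j(x)+O(|z-z(x)|^2)$. Put $G_j=(\zeta-WH)_j-KD$ for a large constant $K$, and translate $z$ so that $z(0)=0$. \qed
\end{proof}

The polynomials $G_j$ have coefficients of both signs, so polarizing them may push points to the wrong side of the boundary. At a cusp, we absorb these errors in the slack of a single Maclaurin inequality.

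\begin{lemma}\label{lem:maclaurin}
Let $1\le q<d\le N$. For $t\in[0,\infty)^N$ with $m_q(t)>0$, put $\hat m_j=m_j/m_q^{j/q}$. There is a constant $C$, independent of $t$, such that
\[
0\le1-\hat m_j\le C(1-\hat m_d)\qquad(d\le j\le N).
\]
\end{lemma}
\begin{proof}
Maclaurin's inequalities give $\hat m_j\in[0,1]$, so we may assume $m_d>0$. By homogeneity, assume $m_1=1$, and let $V=\sum_i(t_i-1)^2$. The ratios $\rho_i=m_i/m_{i-1}$, $1\le i\le d$, are non-increasing by Newton's inequalities. With $\theta=(\rho_1\cdots\rho_q)^{1/q}$ we get
\[
\hat m_d=\prod_{i=q+1}^d\frac{\rho_i}{\theta}\le\frac{\rho_{q+1}}{\theta}
=\prod_{i=1}^q\Big(\frac{\rho_{q+1}}{\rho_i}\Big)^{1/q}\le\Big(\frac{\rho_2}{\rho_1}\Big)^{1/q}
=\Big(1-\frac V{N(N-1)}\Big)^{1/q}.
\]
Thus $1-\hat m_d\ge V/(qN^2)$. For small $V$, \eqref{eq:taylor} and~\eqref{eq:moments} give $m_i=1+O(V)$ for all $i$, and so $1-\hat m_j=O(V)$. For $V$ bounded away from zero, the same bound follows from $1-\hat m_j\le1$. \qed
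\end{proof}

\begin{lemma}\label{lem:cusp}
Let $\varphi$ be convex on $[0,x_0]$, with $x_0>0$. Suppose that $\varphi(\tau^q)=\tau^dU(\tau)$ for small $\tau\ge0$, where $1\le q<d$ are integers, $U$ is Nash near $0$ and $U(0)>0$. Let $S$ be a closed set containing the cusp
\[
\{0\le x\le x_0,\ 0\le y\le\varphi(x)\}.
\]
Then some multi-affine zonotope that is movable in $S$ contains all points of the cusp near the origin.
\end{lemma}
\begin{proof}
Write $U(\tau)=U(0)+\tau\psi(\tau)$ and apply Lemma~\ref{lem:envelope} to $\psi$, obtaining $G(\tau,z)$ with $z\in\R^l$. Fix $\eta\in(0,\frac12)$ such that $G\le\psi$ whenever $|\tau|$ and all $|z_i|$ are at most $\eta$. To make the slack sensitive to the auxiliary variables, we let each of them also move the point along the curve. Substitute
\[
\tau=u_0u_1\cdots u_l,\qquad z_i=u_i-1,\qquad u_0\in[0,\delta],\quad u_1,\dots,u_l\in[1-\eta,1+\eta],
\]
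where $\delta>0$ is small, and expand
\[
F(u)=U(0)\tau^d+\tau^{d+1}G(\tau,z)=\sum_\nu c_\nu u^\nu.
\]
Then $F(u)\le\varphi(\tau^q)$ on this box. The exponent $\mathbf d=(d,\dots,d)$ has coefficient $U(0)$. Every other exponent has all its entries larger than $d$.

Fix $N$ at least as large as all these entries. Let $X=(\tau^q)^\flat$ and $Y=F^\flat$, where the copies $t^i$ range over the interval of $u_i$. We claim that
\begin{equation}\label{eq:cusp}
0\le Y\le\varphi(X).
\end{equation}
The constants below do not depend on $\delta$. Since $m_{j+1}(t)\le m_j(t)\max_k t_k$ for $t\ge0$,
\[
Y\ge\big(U(0)-O(\delta)\big)\prod_i m_d(t^i)\ge0.
\]

For the upper bound, put $\theta_i=m_q(t^i)^{1/q}$. The point $\theta$ lies in the box and $X=(\theta_0\cdots\theta_l)^q$, so $F(\theta)\le\varphi(X)$. If $\theta_0=0$, then $X=Y=0$. Otherwise let $\pi_\nu=\prod_i\hat m_{\nu_i}(t^i)$, so that $Y=\sum_\nu c_\nu\theta^\nu\pi_\nu$. By Lemma~\ref{lem:maclaurin},
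\[
0\le1-\pi_\nu\le\sum_i\big(1-\hat m_{\nu_i}(t^i)\big)\le C(l+1)(1-\pi_{\mathbf d}).
\]
Also $\theta^\nu=O(\delta)\,\theta^{\mathbf d}$ for $\nu\ne\mathbf d$. Therefore
\[
F(\theta)-Y=\sum_\nu c_\nu\theta^\nu(1-\pi_\nu)\ge\big(U(0)-O(\delta)\big)\,\theta^{\mathbf d}(1-\pi_{\mathbf d})\ge0,
\]
which proves~\eqref{eq:cusp}.

Let $\cM$ be the image of $(X,\beta Y)$, with a new factor $\beta\in[0,1]$. For small $\delta$ it lies in the part of the cusp where $x\le x_0/2$. Given a small $\tau\ge0$, set $u_i=1+z_i(\tau)$ for $i\ge1$ and $u_0=\tau/(u_1\cdots u_l)$, and let all copies agree. Then $(X,Y)=(\tau^q,\varphi(\tau^q))$. So $\cM$ contains the cusp near the origin.

For movability take $a=(1,0)$, $b=(0,1)$ and $L=d$. If $c$ is small, the conditions of Definition~\ref{def:movable} give $|e|\le\mu/2\le\lambda/2$ and $2\mu\le\varphi(\lambda/2)$. A point $(x,y)\in\cM$ is then moved to $(x',y')$ with $x+\lambda/2\le x'\le x_0$ and
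\[
0\le y'\le\varphi(x)+\varphi(\lambda/2)\le\varphi(x+\lambda/2)\le\varphi(x').
\]
Here we used that $\varphi$ is convex and increasing with $\varphi(0)=0$. \qed
\end{proof}

At a corner in $\R^n$, several inequalities must be preserved at once. We arrange that all of them gain a comparable amount of slack.

\begin{lemma}\label{lem:corner}
Suppose that a closed set $S\subseteq\R^n$ contains a strictly concave corner at $p$. Then finitely many multi-affine zonotopes, each movable in $S$, cover this corner near $p$.
\end{lemma}
\begin{proof}
\emph{Coordinates.} Let $p=0$ and choose linear coordinates with $g_j(x)=x_j+O(|x|^2)$. We can arrange that
\begin{equation}\label{eq:diag}
\partial_i^2g_j(0)>0\qquad\text{for all $i$ and all curved $j$.}
\end{equation}
If $k<n$, take $v$ for $J=\{1,\dots,k\}$ as the last basis vector, and add a large multiple of it to the other basis vectors. If $k=n$, the sets $J=\{1,\dots,n\}\setminus\{i\}$ give~\eqref{eq:diag} for $i\ne j$. Replacing each curved $g_j$ by $g_j+Kg_j^2$, with $K$ large, gives it for $i=j$ and leaves the corner unchanged.

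The map $x\mapsto\sigma=(g_1,\dots,g_k,x_{k+1},\dots,x_n)$ has a local Nash inverse $x=\sigma-\varphi(\sigma)$. If $j$ is not curved, then $\varphi_j=0$. If $j$ is curved, then $\partial_i^2\varphi_j(0)=\partial_i^2g_j(0)>0$. Changing the signs of $x_{k+1},\dots,x_n$ preserves~\eqref{eq:diag}, so it suffices to cover the points with small $\sigma\ge0$. If no index is curved, a small box does this, and we may skip to the last step.

\emph{The map.} Taylor expansion in one variable after another gives
\[
\varphi(\sigma)=P(\sigma)+\sum_{i=1}^n\sigma_i^3\psi^i(\sigma),
\]
with $P$ polynomial and $\psi^i$ Nash. Apply Lemma~\ref{lem:envelope} to the curved components of each $\psi^i$. This gives $G^i(\sigma,z^i)$, with a separate group of variables $z^i$ for each $i$. All non-curved components of $P$, $\psi^i$ and $G^i$ are taken to be zero. Define
\[
\Phi(\sigma,z)=P(\sigma)+\sum_i\sigma_i^3G^i(\sigma,z^i),\qquad \sigma_i(s,z)=s_i\Big(1+\sum_{u\in z^i}u\Big),
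\]
and $F(s,z)=\Phi(\sigma(s,z),z)$. Let the copies of each $s_i$ range over $[0,\delta]$, and those of each variable in $z$ over $[-\delta,\delta]$. Let $\cM$ be the image of $\sigma^\flat-F^\flat$, for a fixed large $N$.

Given a small $\sigma\ge0$, set $z^i=z^i(\sigma)$, solve for $s$, and let all copies agree. This shows that $\sigma-\varphi(\sigma)\in\cM$, as required.

\emph{Containment.} Since $\sigma(s,z)$ is multi-affine, $\sigma^\flat=\sigma(\bar s,\bar z)\ge0$. We abbreviate this point by $\sigma$. The constants below do not depend on $\delta$. Fix a curved $j$. At the means, and for $u\in z^i$,
\begin{equation}\label{eq:second}
\partial_{s_i}^2F_j=\partial_i^2\varphi_j(0)+O(\delta),\qquad
\partial_u^2F_j=\bar s_i^{\,2}\big(\partial_i^2\varphi_j(0)+O(\delta)\big).
\end{equation}
The second identity holds because $\partial_u^2F=s_i^2\Phi_{\sigma_i\sigma_i}+2s_i\Phi_{\sigma_iu}+\Phi_{uu}$, and the last two terms are divisible by $s_i^3$. In particular, the polynomial $\partial_u^2F$ is divisible by $s_i^2$. Put
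\[
A=\sum_i\Big(V_{s_i}+\bar s_i^{\,2}\sum_{u\in z^i}V_u\Big),\qquad
B=\sum_i\sigma_i^3\,|\bar z^i-z^i(\sigma)|^2.
\]

In~\eqref{eq:taylor}, only multi-indices with no entry equal to one contribute. By \eqref{eq:moments} and~\eqref{eq:second}, the terms of order two sum to $-A'$, where $A'\asymp A$. A term of higher order that differentiates in some $s_i$ is $O(\delta)V_{s_i}$. Any other term of higher order differentiates only in $z$, and at least twice in some $u\in z^i$, so it is $O(\delta)\bar s_i^{\,2}V_u$. Hence $F_j(\bar s,\bar z)-F_j^\flat\asymp A$ for small $\delta$. Lemma~\ref{lem:envelope} gives $\varphi_j(\sigma)-F_j(\bar s,\bar z)\asymp B$.

Every point of $\cM$ therefore has the form $x=\sigma-\varphi(\sigma)+y$, where $y_j\asymp A+B$ for curved $j$ and $y_j=0$ otherwise. For curved $j$, the mean value theorem gives
\[
g_j(x)=\sigma_j+y_j+O(\delta)|y|\ge0.
\]
For the other $j\le k$ we have $g_j(x)=\sigma_j\ge0$. So $\cM$ lies in the corner, within distance $O(\delta)$ of the origin.

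\emph{Movability.} Take $a=0$, $b=(1,\dots,1)$ and $L=1$. Near the origin, every $g_j$ increases in all directions close to $b$. So $\cM$ is movable when $\delta$ and $c$ are small. \qed
\end{proof}

\subsection{Glue Step}
We now deform the pieces into one another along a path, and let new factors select a position on that path. The position is random, because an expectation over independent coin flips is multi-affine in their biases.

\begin{lemma}\label{lem:glue}
Let $S\subseteq\R^n$ be closed with connected interior, and let $\cM_1,\dots,\cM_h$ be movable in $S$, with $h\ge1$. Then some multi-affine zonotope $\cM$ satisfies
\[
\cM_1\cup\dots\cup\cM_h\subseteq\cM\subseteq S.
\]
\end{lemma}
\begin{proof}
\emph{The path.} Write $\cM_i=f_i(Q)$ with a common box $Q=[-1,1]^r$. Let $a_i,b_i$ be the vectors of Definition~\ref{def:movable}. We may use the same $c$ and $L$ for all $i$. Let $\cF$ be the space of multi-affine maps $Q\to\R^n$ with the supremum norm, and regard vectors as constant maps. The set
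\[
\cU=\{f\in\cF\mid f(Q)\subseteq\inte S\}
\]
is open. It is also path-connected: the maps $\alpha\mapsto f(\lambda\alpha)$ join $f$ to a constant, and $\inte S$ is connected.

Put $s_i=i/(h+1)$. Choose a rational $\rho\in(0,c/7]$ such that the intervals $I_i=[s_i-7\rho,s_i+7\rho]$ are disjoint subsets of $[0,1]$. Let $\kappa=c\,(\rho/(8L))^L$ and
\[
\Psi_i(s)=f_i+|s-s_i|\,a_i+\kappa\,(|s-s_i|-\rho)_+\,b_i,
\]
where $x_+=\max(x,0)$. By movability, $\Psi_i(s)\in\cU$ when $\rho<|s-s_i|\le7\rho$. So there is a continuous path $\Psi:[0,1]\to\cF$ that equals $\Psi_i$ on $I_i$ and lies in $\cU$ outside these intervals.

\emph{The map.} Let $M$ be a large integer such that all $Ms_i$ and $M\rho/(2L)$ are integers. For $t\in[0,1]^M$, let $X$ be the average of $M$ independent Bernoulli variables with means $t_1,\dots,t_M$, and put
\[
\Lambda(t)=\Ex\,\Psi(X)\in\cF.
\]
The map $(t,\alpha)\mapsto\Lambda(t)(\alpha)$ is multi-affine. Let $\cM$ be its image. At a vertex $t$ with $Ms_i$ ones we have $\Lambda(t)=f_i$, so $\cM_i\subseteq\cM$. It remains to show that $\Lambda(t)(Q)\subseteq S$ for all $t$, once $M$ is large.

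\emph{Tail bounds.} Let $\xi\in\frac1M\mathbb Z$ be a median of $X$, and put $R(w)=\Pr(|X-\xi|\ge w)$. The variance of $X$ is at most $1/(4M)$. Hence, for fixed $w>0$, we have $R(w)\to0$ as $M\to\infty$, uniformly in $t$. Moreover,
\begin{equation}\label{eq:tails}
R(w+w')\le2R(w)R(w')\qquad\text{for positive }w,w'\in\tfrac1M\mathbb Z.
\end{equation}
Indeed, log-concave sequences without internal zeros are closed under convolution~\cite{keilson}. So the law of $MX$ is log-concave, and so are its two tail functions, which are convolutions with indicators of half-lines. With $R_\pm(w)=\Pr(\pm(X-\xi)\ge w)$, this gives $R_\pm(0)R_\pm(w+w')\le R_\pm(w)R_\pm(w')$. Since $R_\pm(0)\ge\frac12$, adding the two inequalities proves~\eqref{eq:tails}.

\emph{Case 1: $|\xi-s_i|\ge2\rho$ for all $i$.} Then $\Psi(\xi)$ lies in a fixed compact subset of $\cU$. By uniform continuity, $\Lambda(t)-\Psi(\xi)\to0$ uniformly in $t$. So $\Lambda(t)\in\cU$ for large $M$.

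\emph{Case 2: $|\xi-s_i|<2\rho$ for some $i$.} Put $W=|X-s_i|$, $\lambda=\Ex W$ and $\mu=\kappa\,\Ex(W-\rho)_+$. Then
\[
\Lambda(t)=f_i+\lambda a_i+\mu b_i+e,\qquad \|e\|\le C\Pr(W>7\rho),
\]
where $C=\max_s\|\Psi(s)-\Psi_i(s)\|$ does not depend on $M$. We check the three conditions of Definition~\ref{def:movable}. First, $\lambda\le2\rho+o(1)\le c$. Second, by~\eqref{eq:tails},
\[
\Pr(W>7\rho)\le R(5\rho)\le2R(\rho)R(4\rho)\le2R(\rho)\Pr(W\ge2\rho)\le\frac{2R(\rho)}{\kappa\rho}\,\mu.
\]
Thus $\|e\|\le c\mu$ for large $M$. Third, we claim that
\begin{equation}\label{eq:power}
\Pr(W>\rho)\le(8L\lambda/\rho)^L.
\end{equation}
We may assume $\lambda<\rho/(8L)$. As $\xi$ is a median, $\Pr(W\ge|\xi-s_i|)\ge\frac12$, and so $|\xi-s_i|\le2\lambda<\rho/(4L)$. By~\eqref{eq:tails},
\[
\Pr(W>\rho)\le R\Big(\frac\rho2\Big)\le\Big(2R\Big(\frac\rho{2L}\Big)\Big)^L\le\Big(2\Pr\Big(W\ge\frac\rho{4L}\Big)\Big)^L,
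\]
and Markov's inequality gives~\eqref{eq:power}. Since $W\le1$, we get $\mu\le\kappa\Pr(W>\rho)\le c\lambda^L$. Movability of $\cM_i$ now yields $\Lambda(t)(Q)\subseteq S$. \qed
\end{proof}

\section{Guaranteeing an Exact Representation}\label{sec:main}
We can now show that Proposition~\ref{prop:plane} lists every obstruction in the plane.

\begin{theorem}\label{thm:plane}
A set $S\subseteq\R^2$ is a multi-affine zonotope if and only if it is a point, a closed segment, or satisfies all of the following:
\begin{enumerate}
\item[(a)] $S$ is nonempty, compact, semialgebraic, and the closure of its interior;
\item[(b)] $S$ has no convex arc;
\item[(c)] $\inte S$ is connected, or $S$ is a bow tie.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{prop:plane}, and points and segments are zonotopes. Assume (a) and (b), and fix $p\in S$.

Near $p$, the boundary $\partial S$ consists of finitely many half-branches, possibly none. For each of them, take orthonormal coordinates at $p$ in which its tangent ray is the positive $x$-axis. By its Puiseux expansion, the half-branch is either that ray or, after a reflection, the graph of a function $\varphi$ as in Lemma~\ref{lem:cusp}, with $\varphi''>0$ for small $x>0$. In the second case we call it curved, and the words above and below refer to these coordinates.

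Cut a small disc around $p$ along the half-branches, their tangent rays, and four further rays at right angles. Each open sector lies in $S$ or is disjoint from it. By (a), the closures of the sectors in $S$ cover $S$ near $p$, and each half-branch of $\partial S$ has $S$ on exactly one side. By (b), the sector directly above a curved half-branch is not in $S$.

Consider a sector in $S$. If both its sides are straight, it is a wedge, which is a strictly concave corner with no curved index, and Lemma~\ref{lem:corner} applies. If one side is curved, the sector lies below that side and above its tangent ray. Its other side cannot be curved, since the sector would lie directly above it. So the other side is the tangent ray, and Lemma~\ref{lem:cusp} applies.

Thus finitely many movable pieces cover a neighborhood of $p$ in $S$. By compactness, finitely many cover $S$. If $\inte S$ is connected, Lemma~\ref{lem:glue} shows that $S$ is a multi-affine zonotope.

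If $S$ is a bow tie with halves $p+T$ and $p-\gamma T$, then $T$ satisfies (a) and has connected interior. It satisfies (b) because $p+T$ coincides with $S$ near all but finitely many of its points. So $T$ is a multi-affine zonotope, and one more factor gives $S=p+[-\gamma,1]\cdot T$. \qed
\end{proof}

For example, two triangles that meet only in a common vertex form a multi-affine zonotope exactly when one is a negative dilate of the other about that vertex. By Proposition~\ref{prop:reach}, the theorem also classifies the planar output reachable sets of the systems described there. It has the following consequence for intersections.

\begin{corollary}\label{cor:intersection}
The intersection of two multi-affine zonotopes in $\R^2$ is a finite union of multi-affine zonotopes. This fails in $\R^3$.
\end{corollary}
\begin{proof}
Let $S=\cM_1\cap\cM_2$. By Theorem~\ref{thm:plane}, near all but finitely many of its points, $\partial\cM_i$ is a Nash arc whose tangent line stays locally in $\cM_i$. Two Nash arcs coincide near any non-isolated common point. Hence all but finitely many points of $S$ are midpoints.

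Write $S$ as the union of the closures of the components of $\inte S$, the closures of finitely many Nash arcs outside them, and finitely many points. Near all but finitely many points of such a piece, $S$ coincides with the piece. So the arcs are straight, and the two-dimensional pieces have no convex arc. Theorem~\ref{thm:plane} applies to each piece.

In $\R^3$, the images of $(\alpha_1,\alpha_2,\alpha_1\alpha_2)$ and $(\beta_1,\beta_1,\beta_2)$ meet in a parabolic arc. It has no midpoints, so Lemma~\ref{lem:mid} rules out a finite union. \qed
\end{proof}

Next we turn to arbitrary dimension. A \emph{body with corners} is a nonempty compact connected subset of $\R^n$ whose germ at each of its points is a corner in the sense of Definition~\ref{def:corner}.

\begin{theorem}\label{thm:corners}
Let $S\subseteq\R^n$ be a body with corners.
\begin{enumerate}
\item[(i)] If $S$ is a multi-affine zonotope, then all its corners are concave.
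\item[(ii)] If all its corners are strictly concave, then $S$ is a multi-affine zonotope.
\end{enumerate}
More generally, a nonempty compact set with connected interior is a multi-affine zonotope if its germ at each of its points is a finite union of strictly concave corners.
\end{theorem}
\begin{proof}
Part (i) is Proposition~\ref{prop:corner}. For the last statement, Lemma~\ref{lem:corner} and compactness give a finite cover by movable pieces, and Lemma~\ref{lem:glue} joins them. The interior of a corner is dense in it and is connected within suitable small neighborhoods. So a body with corners has connected interior, and (ii) follows. \qed
\end{proof}

\begin{corollary}
Let $S=\{g_1\ge0,\dots,g_m\ge0\}\subseteq\R^n$ be nonempty, compact and connected. Suppose that each $g_j$ is affine or a polynomial with positive definite Hessian, and that the gradients of the active constraints are linearly independent at every point of $S$. Then $S$ is a multi-affine zonotope.
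\end{corollary}
\begin{proof}
Every $v\ne0$ that satisfies the equations in~\eqref{eq:concave} satisfies the inequalities, strictly so for curved indices. \qed
\end{proof}

This includes the free space in a box among ellipsoidal obstacles, provided that it is connected and the boundaries meet transversally. Finally, we determine which hypersurfaces occur in boundaries.

\begin{theorem}\label{thm:hyper}
Let $n\ge2$, and let $g$ be a Nash function on an open subset of $\R^n$. Suppose that $\Gamma=\{g=0\}$ is nonempty and connected, and that $\nabla g\ne0$ on $\Gamma$. The following are equivalent:
\begin{enumerate}
\item[(i)] some multi-affine zonotope coincides with $\{g\ge0\}$ near some point of $\Gamma$;
\item[(ii)] $\Gamma$ lies in a hyperplane, or $v^T\nabla^2g(p)\,v>0$ for some $p\in\Gamma$ and some $v$ tangent to $\Gamma$ at $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (ii), the set $\{g\ge0\}$ has a strictly concave corner at some $p\in\Gamma$. Let $S$ be its intersection with a small closed box around $p$ in which $\Gamma$ is a graph over the base. Then $\inte S$ is connected. Lemmas~\ref{lem:corner} and~\ref{lem:glue} give a multi-affine zonotope inside $S$ that contains all points of $S$ near $p$.

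Conversely, let $f(Q)$ coincide with $\{g\ge0\}$ in an open ball $B$ that meets $\Gamma$. Suppose that $\nabla^2g$ is negative semidefinite on every tangent space of $\Gamma$. Partition $Q\cap f^{-1}(\Gamma\cap B)$ into finitely many Nash manifolds, each inside one relatively open face of $Q$. By Sard's theorem, almost every $x\in\Gamma\cap B$ is a regular value of all the resulting maps into $\Gamma$.

Take such an $x$ and a preimage $\alpha$. The span of the vectors $v_i=\partial_if(\alpha)$ with $|\alpha_i|<1$ contains the tangent space at $x$. Each $v_i$ is zero or the direction of a segment in $f(Q)$ centered at $x$. So $v_i$ is tangent to $\Gamma$ and $v_i^T\nabla^2g(x)\,v_i\ge0$. By semidefiniteness, each $v_i$ lies in the kernel of the second fundamental form, which is therefore zero at $x$. By continuity it vanishes on $\Gamma\cap B$. An open piece of $\Gamma$ then lies in a hyperplane, and by analyticity so does $\Gamma$. \qed
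\end{proof}

In particular, no multi-affine zonotope in $\R^3$ coincides with a solid round cylinder or cone near a point of its lateral surface, even though that surface is ruled by segments.

\section{Related Work}
Polynomial zonotopes are due to Althoff~\cite{althoff}, and their sparse form to Kochdumper and Althoff~\cite{sparse}. The latter authors also showed that every convex polytope has a multi-affine representation~\cite{polytopes}. Huang et al.\ use the multi-affine case for hardness and for corner enumeration~\cite{huang23}, and later develop an optimization algorithm for it~\cite{huang24}.

In robust control, the mapping theorem of Zadeh and Desoer~\cite{zadeh} describes the convex hull of a multi-affine image. Hollot and Xu~\cite{hollot} and Anderson et al.~\cite{anderson} study when the image is itself a polytope, and Polyak and Kogan~\cite{polyak} locate the parameters that can map to its boundary. These results start from a given map. To our knowledge, the converse question of which sets occur had not been answered, even in the plane. For payoff regions of finite games, Tu and Juang~\cite{tu} showed that the region cannot be strictly convex near a boundary point. This is essentially the necessity of condition (b), which we do not claim as new. Datta's universality theorem for Nash equilibria~\cite{datta} concerns solution sets of multi-affine equations rather than images.

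Images of a ball under unrestricted polynomial maps were studied by Kubjas, Parrilo and Sturmfels~\cite{kubjas}. Fernando and Ueno~\cite{ueno} proved that a finite union of full-dimensional convex polytopes is such an image exactly when it is connected by analytic paths. Carbone and Fernando~\cite{carbone} proved that the Nash images of balls are the compact semialgebraic sets connected by analytic paths. These results do not produce multi-affine maps, and curvature plays no role in them. The idea of carrying pieces along a path in Lemma~\ref{lem:glue} comes from~\cite{ueno}, and the averaging follows Bernstein's proof of the Weierstrass theorem.

Polarization is classical~\cite{ramshaw}. Sideris and S\'anchez Pe\~na~\cite{sideris} use copies of variables to make a polynomial uncertainty multilinear, with equality constraints between the copies. Our copy step needs no such constraints, since the curvature of the boundary makes disagreement harmless.

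\section{Conclusions}
A planar semialgebraic region with connected interior is a multi-affine zonotope exactly when its boundary has no convex arc. Although these sets have polygonal convex hulls, their dents and holes can be bounded by arbitrary concave algebraic arcs. An exact plotting or intersection algorithm for the whole class therefore cannot assume a special form for these arcs.

In dimension three and above, our classification is not complete. It leaves open the corners that are concave but not strictly so, as well as more general singularities. We also give no bound on the number of factors, and the construction is not meant to be economical. It remains to determine how many factors a given shape needs.

\begin{thebibliography}{99}
\bibitem{althoff} Althoff, M.: Reachability analysis of nonlinear systems using conservative polynomialization and non-convex sets. In: HSCC (2013)
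\bibitem{anderson} Anderson, B.D.O., Kraus, F., Mansour, M., Dasgupta, S.: Easily testable sufficient conditions for the robust stability of systems with multilinear parameter dependence. Automatica 31 (1995)
\bibitem{barmish} Barmish, B.R.: New Tools for Robustness of Linear Systems. Macmillan (1994)
\bibitem{bcr} Bochnak, J., Coste, M., Roy, M.F.: Real Algebraic Geometry. Springer (1998)
\bibitem{carbone} Carbone, A., Fernando, J.F.: Surjective Nash maps between semialgebraic sets. arXiv:2306.00401 (2023)
\bibitem{datta} Datta, R.S.: Universality of Nash equilibria. Math. Oper. Res. 28 (2003)
\bibitem{ueno} Fernando, J.F., Ueno, C.: On polynomial images of a closed ball. arXiv:2401.12579 (2024)
\bibitem{hlp} Hardy, G.H., Littlewood, J.E., P\'olya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
\bibitem{hollot} Hollot, C.V., Xu, Z.L.: When is the image of a multilinear function a polytope? A conjecture. In: IEEE CDC (1989)
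\bibitem{huang23} Huang, Y., Luo, E., Bak, S., Sun, Y.: On the difficulty of intersection checking with polynomial zonotopes. arXiv:2305.09901 (2023)
\bibitem{huang24} Huang, Y., Luo, E., Bak, S., Sun, Y.: Reachability analysis for linear systems with uncertain parameters using polynomial zonotopes. arXiv:2406.11056 (2024)
\bibitem{keilson} Keilson, J., Gerber, H.: Some results for discrete unimodality. J. Amer. Statist. Assoc. 66 (1971)
\bibitem{polytopes} Kochdumper, N., Althoff, M.: Representation of polytopes as polynomial zonotopes. arXiv:1910.07271 (2019)
\bibitem{sparse} Kochdumper, N., Althoff, M.: Sparse polynomial zonotopes: A novel set representation for reachability analysis. IEEE Trans. Autom. Control 66 (2021)
\bibitem{kubjas} Kubjas, K., Parrilo, P.A., Sturmfels, B.: How to flatten a soccer ball. arXiv:1606.02253 (2016)
\bibitem{polyak} Polyak, B.T., Kogan, J.: Necessary and sufficient conditions for robust stability of linear systems with multiaffine uncertainty structure. IEEE Trans. Autom. Control 40 (1995)
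\bibitem{ramshaw} Ramshaw, L.: Blossoms are polar forms. Comput. Aided Geom. Design 6 (1989)
\bibitem{sideris} Sideris, A., S\'anchez Pe\~na, R.S.: Fast computation of the multivariable stability margin for real interrelated uncertain parameters. IEEE Trans. Autom. Control 34 (1989)
\bibitem{tu} Tu, Y.S., Juang, W.T.: The payoff region of a strategic game and its extreme points. arXiv:1705.01454 (2017)
\bibitem{zadeh} Zadeh, L.A., Desoer, C.A.: Linear System Theory: The State Space Approach. McGraw-Hill (1963)
\end{thebibliography}
\end{document}
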